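# The opportunity cost of a finite efficient frontier in portfolio decision analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

When risk preferences are unknown, a decision maker can be offered a shortlist of portfolios that are efficient under stochastic dominance. We determine how much expected utility the best shortlist of $K$ portfolios can lose. The loss is measured in the worst case over all problems with finitely many states, with utility scaled from 0 to 1 over the range of feasible returns. For indivisible projects it is $1/4+\Theta(K^{-2})$ under first-, second- and third-order dominance alike. Hence a shortlist whose length is independent of the problem can guarantee any loss above one quarter, but none at or below it. For convex sets of portfolios and risk-averse decision makers the barrier disappears, and the loss is $\Theta(1/\log K)$ under both second- and third-order dominance. The upper bounds do not depend on the number of assets, the number of states or the steepness of the utility function. The lower bounds for risk-averse decision makers use steep utility functions and returns that span many orders of magnitude.

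*Keywords:* Portfolio decision analysis; Stochastic dominance; Efficient frontier; Minimax regret; Lower bounds

## 1. Introduction

An organization that allocates resources to risky projects or securities can seldom state its utility function exactly. Liesiö, Kallio, & Argyris (2023) respond by generating the portfolios that are efficient under second- or third-order stochastic dominance (SSD, TSD). They then elicit preferences among these portfolios and judge a recommendation by its opportunity cost, that is, the largest expected utility that the decision maker might forgo by accepting it.

Often only part of the frontier can be generated. Their largest application uses about 40,000 SSD-efficient portfolios, of which 500 are retained for elicitation. Any loss caused by this truncation is permanent, because later questions cannot recover a portfolio that was left out. This raises two questions: (i) what opportunity cost can the best possible shortlist of $K$ portfolios guarantee, and (ii) how does the answer depend on the order of dominance and on whether the assets are divisible?

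Earlier research does not settle these questions. First, the SSD-efficient set has exact characterizations (Roman, Darby-Dowman, & Mitra, 2006; Longarela, 2016), and one can test whether a given subset of portfolios serves all risk averters (Arvanitis, Hallam, Post, & Topaloglou, 2019). These results do not say how well a subset of given size can perform.

Second, the sizes of representative sets have been bounded for approximate Pareto sets (Papadimitriou & Yannakakis, 2000; Compton, Lugosi, Mourtada, Qian, & Zhivotovskiy, 2026), for linear utilities (Agarwal, Kumar, Sintos, & Suri, 2017) and for symmetric objectives (Chakrabarty & Swamy, 2019; Gupta, Moondra, & Singh, 2023). The last of these is closest to our setting. It gives $\mathrm{poly}(n^{1/\varepsilon})$ solutions that approximate every symmetric monotone norm on $\mathbb R^n$ within a factor $1+\varepsilon$. All these bounds concern relative error and grow with the dimension, which here is the number of states.

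Third, Balter & Schweizer (2021) bound the welfare loss from a finite investment menu, but for lognormal returns and power utilities. One could also cover the utility class by small balls in the supremum norm (Kolmogorov & Tikhomirov, 1959). However, the normalized SSD and TSD classes have no such finite covers.

This paper answers both questions, up to absolute constants in the rates. The worst-case opportunity costs are as follows.

| | Indivisible projects | Convex set of portfolios |
|---|---|---|
| First order | $\frac14+\Theta(K^{-2})$ | between $\frac14$ and $\frac14+O(K^{-2})$ |
| SSD | $\frac14+\Theta(K^{-2})$ | $\Theta(1/\log K)$ |
| TSD | $\frac14+\Theta(K^{-2})$ | $\Theta(1/\log K)$ |

Thus neither risk aversion nor divisibility alone removes the barrier at one quarter, but together they do. The lower bounds apply to every method of generating portfolios.

Section 2 defines shortlists and their opportunity cost. Sections 3 and 4 treat project selection and financial diversification. Section 5 derives consequences for preference elicitation, and Section 6 discusses the limits of the results. The longer proofs are in Appendix A.

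## 2. Shortlists of efficient portfolios

There are $m$ assets with random returns $R_1,\dots,R_m$ on $n$ states of positive probability. The feasible weights form a non-empty compact set $\Lambda\subset\mathbb R^m$, and portfolio $\lambda$ has return $R^\lambda=\sum_j\lambda_jR_j$. We speak of a *project problem* if $\Lambda\subseteq\{0,1\}^m$ and of a *diversification problem* if $\Lambda$ is convex.

Differences in expected utility need a scale, and we use the customary one. The lowest and highest state-specific returns of feasible portfolios are assumed to differ, and are mapped to 0 and 1 by an affine change of units. Let $U^1$ be the set of non-decreasing right-continuous functions on $\mathbb R$ with $u(0)=0$ and $u(1)=1$. Let $U^2$ consist of the concave members of $U^1$, and $U^3$ of the members of $U^2$ that have a convex derivative.

**Definition 1.** Let $d\in\{1,2,3\}$. We write $\tau\succeq^d\lambda$ if $\mathbb E[u(R^\tau)]\ge\mathbb E[u(R^\lambda)]$ for all $u\in U^d$. Portfolio $\lambda\in\Lambda$ is *efficient* if $\tau\succeq^d\lambda$ implies $\lambda\succeq^d\tau$ for every $\tau\in\Lambda$.

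The next definition extends the opportunity cost of Liesiö et al. (2023, Eq. (18)) from one portfolio to a set from which the decision maker chooses.

**Definition 2.** The *opportunity cost* of a non-empty finite shortlist $P\subseteq\Lambda$ is
$$\mathrm{OC}^d(P)=\sup_{u\in U^d}\Big(\max_{\lambda\in\Lambda}\mathbb E[u(R^\lambda)]-\max_{\tau\in P}\mathbb E[u(R^\tau)]\Big).$$
The supremum of $\inf_{|P|\le K}\mathrm{OC}^d(P)$ over all project problems is denoted by $\mathrm{Proj}^d(K)$, and its supremum over all diversification problems by $\mathrm{Div}^d(K)$.

Expected utility is upper semicontinuous in $\lambda$. Hence the maxima exist, and the sets $\{\tau\in\Lambda\mid\tau\succeq^d\lambda\}$ are compact. Every chain under $\succeq^d$ therefore has an upper bound, and Zorn's lemma gives the following standard fact.

**Lemma 1.** *Every portfolio is weakly dominated by an efficient portfolio. Thus the members of a shortlist can be replaced by efficient portfolios without increasing its opportunity cost.*

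We can therefore ignore efficiency when constructing shortlists. Moreover, since $U^3\subset U^2\subset U^1$, lower bounds carry over to lower orders and upper bounds to higher orders.

Our arguments represent expected utility as an area. For a return $X$ with values in $[0,1]$ and for $q\in[0,1]$, let
$$Q_X(q)=\max\{t\in[0,1]\mid \mathbb P(X\ge t)\ge q\}.$$
This quantile function is non-increasing and left-continuous, with $Q_X(0)=1$. The *diagram* of $X$ under $u$ is
$$\Gamma(X,u)=\{(q,y)\in[0,1]^2\mid y\le u(Q_X(q))\}.$$
It is closed, and its area is $|\Gamma(X,u)|=\mathbb E[u(X)]$. With each point $(q,y)$ it contains the *rectangle* $[0,q]\times[0,y]$ of that point. Monotonicity of $u$ gives the transfer rule
$$(q,y)\in\Gamma(X,u)\ \text{ and }\ Q_{X'}(q')\ge Q_X(q)\quad\Longrightarrow\quad(q',y)\in\Gamma(X',u).\tag{1}$$

## 3. Shortlists in project portfolio selection

### 3.1. A lower bound

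Suppose that the budget allows at most one of $m$ projects. For a small $\eta>0$, project $j$ returns either $x_j^-=\eta^{2m-j}$ or $x_j^+=\eta^{j-1}$, so that
$$0<x_1^-<\dots<x_m^-<x_m^+<\dots<x_1^+=1.$$
The empty portfolio returns zero. For $b\in[0,1]$, consider the step function
$$u_{j,b}(t)=b\,\mathbf 1[t\ge x_j^-]+(1-b)\,\mathbf 1[t\ge x_j^+].\tag{2}$$
Replace each step $\mathbf 1[t\ge s]$ by $1-\exp(-t/(s\sqrt\eta))$ and normalize. The result belongs to $U^3$. Consecutive positive returns have ratio $\eta$, so its values at all feasible returns tend to those of (2) as $\eta\to0$. We may thus use (2) to bound $\mathrm{Proj}^3(K)$ from below.

Let $q_j$ be the probability that project $j$ has its high return. Under $u_{j,b}$, the expected utility of project $i$ is
$$q_i\ \text{ if } i<j,\qquad b+(1-b)q_j\ \text{ if } i=j,\qquad b\ \text{ if } i>j.\tag{3}$$
With two equally likely states and $b=q_1=\dots=q_m=\frac12$, project $j$ yields $\frac34$ and every other project yields $\frac12$. So leaving out any one project already costs one quarter in the limit.

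Unequal probabilities give more. Take $m=K+1$, $\theta=\pi/(K+3)$ and $\varepsilon=1/(4\cos^2\theta)$, and set
$$q_j=\frac{\sin j\theta}{2\cos\theta\,\sin(j+1)\theta},\qquad j=0,\dots,m.$$
Then $q_0=0$ and $q_m=1$. The identity $2\cos\theta\sin j\theta=\sin(j-1)\theta+\sin(j+1)\theta$ gives $q_j(1-q_{j-1})=\varepsilon$. Since $\varepsilon>\frac14\ge q_{j-1}(1-q_{j-1})$, the sequence is strictly increasing.

Give state $k\in\{1,\dots,m\}$ probability $q_k-q_{k-1}$, and let project $j$ have its high return in states $1,\dots,j$. By (3) with $b=q_{j-1}$, project $j$ yields $q_{j-1}+\varepsilon$, while every other portfolio yields at most $q_{j-1}$. A shortlist of $K$ portfolios omits some project, which proves the following bound.

**Proposition 1.** *For $d\in\{1,2,3\}$ and $K\ge1$,*
$$\mathrm{Proj}^d(K)\ \ge\ \frac1{4\cos^2\frac{\pi}{K+3}}\ \ge\ \frac14+\frac{\pi^2}{4(K+3)^2}.$$

The same recursion and trigonometric constant are known from cycles of nontransitive random variables (Usiskin, 1964; Trybuła, 1965; see Komisarski, 2021).

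### 3.2. An explicit shortlist

A simple upper bound comes from the equal-revenue calculation used in robust pricing (Bergemann & Schlag, 2008). Now let $q_k=(K/(K+1))^k$. For $k=1,\dots,K$, choose a portfolio that maximizes $Q_{R^\lambda}(q_k)$, and call the maximum $t_k$. In other words, optimize Value-at-Risk at $K$ levels.

For any $u\in U^1$, one of these portfolios yields at least $v=\max_kq_ku(t_k)$. Since $q_{k-1}-q_k=q_k/K$, every feasible portfolio satisfies
$$\mathbb E[u(R^\lambda)]\le q_K+\sum_{k=1}^K(q_{k-1}-q_k)u(t_k)\le q_K+v.$$

**Proposition 2.** *For every compact $\Lambda$, this shortlist satisfies $\mathrm{OC}^1(P)\le(K/(K+1))^K$.*

Propositions 1 and 2 show that $\mathrm{Proj}^d(1)=\frac12$. As $K$ grows, they leave a gap between $1/4$ and $1/e$.

### 3.3. The optimal guarantee

Our main result shows that the lower bound has both the correct limit and the correct rate.

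**Theorem 1.** *There is an absolute constant $C$ such that, for every compact $\Lambda$, every $d\in\{1,2,3\}$ and every $K\ge1$, some shortlist of at most $K$ efficient portfolios has $\mathrm{OC}^d(P)\le\frac14+CK^{-2}$. Consequently,*
$$\frac14+\frac{\pi^2}{4(K+3)^2}\ \le\ \mathrm{Proj}^d(K)\ \le\ \frac14+\frac C{K^2}.$$

The proof is in Appendix A.2, and its idea is as follows. Suppose that two decision makers obtain the same diagram from their own optimal portfolios. Their utility functions and returns may be entirely different. Assign each outer corner of the diagram to the portfolio with the higher quantile there. By (1), each portfolio secures the rectangles of its corners for both decision makers.

Every row and every column of the diagram lies in a single such rectangle. Hence the regions that the two portfolios fail to secure share no row and no column. Their areas are at most $\alpha\beta$ and $(1-\alpha)(1-\beta)$ for some $\alpha,\beta\in[0,1]$, and one of these numbers is at most $\frac14$. So one of the two portfolios serves both decision makers.

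This defines a tournament that is determined by comparisons of quantiles. When the number of quantiles is bounded, so is the size of a smallest dominating set, by an argument of Alon, Brightwell, Kierstead, Kostochka, & Winkler (2006).

Grouping all diagrams to accuracy $\delta$ would require exponentially many groups in $1/\delta$. To obtain the rate $K^{-2}$, we show that fine accuracy is needed only near the L-shaped diagram $[0,1]^2\setminus(\frac12,1]^2$. There, seven quantiles and $O(\delta^{-1/2})$ groups suffice.

## 4. Shortlists in financial portfolio diversification

### 4.1. The optimal guarantee

Divisibility alone does not remove the barrier. With two equally likely states, mixtures of the assets $(0,1)$ and $(\frac12,\frac12)$ have returns $(t,1-t)$ with $0\le t\le\frac12$. For $0<t<\frac12$, a utility function with equal steps at $t$ and $1-t$ gives this mixture $\frac34$ and every other mixture $\frac12$. Together with Theorem 1, this shows that
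$$\tfrac14\le\mathrm{Div}^1(K)\le\tfrac14+CK^{-2}.$$
For risk-averse decision makers the answer is different.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $K\ge2$,*
$$\frac c{\ln K}\ \le\ \mathrm{Div}^3(K)\ \le\ \mathrm{Div}^2(K)\ \le\ \frac C{\ln K}.$$
*The lower bound holds already for long-only problems, in which $\Lambda$ is the unit simplex, with $O(\log K)$ equally likely states.*

The proof is in Appendices A.3 and A.4. The upper bound uses the log-optimal portfolio to locate the ranges of returns that matter. We split the decision makers into groups, compute a new log-optimal portfolio within each group, and repeat. Each round halves the opportunity cost. The lower bound perturbs logarithmic utility independently on about $8\ln K$ ranges of returns.

### 4.2. The hypervolume criterion

Liesiö et al. (2023) assess a generated frontier by its hypervolume, the share of the volume of $\Lambda$ that it dominates. Adding many poor assets to the example behind Theorem 2 drives this share to one without improving any shortlist. Appendix A.4 gives the details.

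**Corollary 1.** *Let $d\in\{2,3\}$, $K\ge2$ and $\zeta>0$. There is a long-only problem in which each efficient portfolio by itself has hypervolume at least $1-\zeta$, while every shortlist of $K$ portfolios has opportunity cost at least $c/\ln K$.*

## 5. Additional preference information

Consider a deterministic procedure that knows the portfolio problem, asks at most $k$ questions with two possible answers each, and then recommends a feasible portfolio. The questions may be adaptive and may concern real portfolios or artificial lotteries. The possible recommendations form a shortlist of at most $2^k$ portfolios. The lower bounds above therefore apply.

**Corollary 2.** *Let $k\ge1$. There is a project problem in which every such procedure loses more than $\frac14$ for some $u\in U^3$. There is also a long-only problem in which every such procedure loses at least $c'/k$ for some $u\in U^3$, where $c'>0$ is an absolute constant.*

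In their financial application, Liesiö et al. (2023) find that three questions remove over 90% of the opportunity cost, whatever the answers. Corollary 2 shows that such rapid progress depends on the data. No choice of questions gives geometric convergence uniformly over long-only problems, and none gives uniform convergence to zero over project problems.

## 6. Implications and conclusions

A shortlist of $O(\delta^{-1/2})$ efficient portfolios can always guarantee an opportunity cost of $\frac14+\delta$, however large the problem. For projects, no length that is independent of the problem guarantees $\frac14$. For convex problems and risk-averse decision makers, $\exp(\Theta(1/\varepsilon))$ portfolios are sufficient, and in the worst case necessary, for a small opportunity cost $\varepsilon$. Passing from SSD to TSD changes none of these rates.

The results have three limitations. First, they concern the worst case and do not contradict the good performance observed on real data. Steep utility functions are essential to the barrier at one quarter. Under a fixed Lipschitz bound the utility class is totally bounded, and the worst-case cost tends to zero.

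Second, the upper bounds in Theorems 1 and 2 are existence results with large constants. Only Proposition 2 gives a shortlist that is ready for use, and the exact value of $\mathrm{Proj}^d(K)$ remains open for $K\ge2$.

Third, Corollary 2 is only a lower bound. We do not show that pairwise comparisons of portfolios can attain it.

## Appendix A. Proofs

### A.1. A domination lemma

We use the $\varepsilon$-net theorem (Haussler & Welzl, 1987; Matoušek, 2002, Section 10.2) in the following form. If a family of subsets of a finite probability space has VC-dimension at most $v\ge1$, then some set of $O(v)$ points meets every member of probability at least $\frac12$. The next lemma and its proof adapt the treatment of majority tournaments by Alon et al. (2006).

**Lemma A.1.** *Let $I$ be finite, and let each $i\in I$ have a vector $z_i\in\mathbb R^k$. Let $\to$ be a relation on $I$ such that*

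*(i) for all $i,j\in I$, including $i=j$, we have $j\to i$ or $i\to j$;*

*(ii) whether $j\to i$ holds is determined by which of the $k^2$ inequalities $z_{jr}\ge z_{is}$ hold.*

*Then there is a set $J\subseteq I$, of size bounded by a function of $k$ alone, such that every $i\in I$ has some $j\in J$ with $j\to i$.*

*Proof.* If $i$ and $j$ are drawn independently from any one distribution on $I$, then $j\to i$ has probability at least $\frac12$. So against any distribution of $i$, some fixed $j$ achieves this probability. By the minimax theorem, there is a distribution under which each set $N_i=\{j\mid j\to i\}$ has probability at least $\frac12$.

Fix $v$ elements of $I$. The trace of $N_i$ on them is determined by the positions of the $k$ coordinates of $z_i$ among their $vk$ coordinates. There are thus at most $(vk+1)^k$ traces. If the elements are shattered, then $2^v\le(vk+1)^k$, which bounds $v$ in terms of $k$. The $\varepsilon$-net theorem now gives $J$. ∎

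### A.2. Proof of Theorem 1

**Step 1: Reduction to finitely many utility functions.** Let $(u_i)_{i\in I}$ be a finite family in $U^1$, and let $X_i$ be an optimal feasible return for $u_i$. Write
$$Q_i=Q_{X_i},\qquad \Gamma_i=\Gamma(X_i,u_i),\qquad \Gamma_{ji}=\Gamma(X_j,u_i).$$
The loss from offering $X_j$ to decision maker $i$ is $L_{ji}=|\Gamma_i|-|\Gamma_{ji}|$.

*Claim.* There is an absolute constant $C_0$ with the following property. For each $\delta\in(0,\frac12]$ there is a set $J\subseteq I$ with $|J|\le C_0\delta^{-1/2}$ such that every $i\in I$ has some $j\in J$ with $L_{ji}\le\frac14+\delta$.

The claim implies the theorem with $C=2C_0^2$. If $K<\sqrt2C_0$, the asserted bound exceeds one and is trivial. Otherwise take $\delta=(C_0/K)^2$. For each $u\in U^1$, the $K$-tuples that contain a portfolio with loss at most $\frac14+\delta$ form a closed subset of the compact set $\Lambda^K$. By the claim, any finitely many of these subsets intersect. Hence all of them do, and Lemma 1 makes the resulting portfolios efficient.

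To prove the claim, we partition $I$ into $O(\delta^{-1/2})$ groups. On each group we define a relation that satisfies Lemma A.1, with $k$ bounded by an absolute constant, and for which $j\to i$ implies $L_{ji}\le\frac14+\delta$. Fix
$$\kappa=\tfrac1{36},\qquad\gamma=\kappa^2/4,\qquad\sigma_0=\gamma^2/8.$$

**Step 2: The balance point of a diagram.** We omit the index $i$ when discussing a single diagram $\Gamma$. The graph of $u\circ Q$, completed by vertical segments, is a path in $\Gamma$ from $(0,1)$ to $(1,0)$. No point of $\Gamma$ exceeds a point of this path in both coordinates. By the intermediate value theorem, the path contains a point $(a,b)$ with
$$|\Gamma\cap\{q>a\}|=|\Gamma\cap\{y>b\}|=:A.$$
Fix such a point. Then $|\Gamma|=ab+2A$. The areas missing from $\Gamma$ in the boxes $[a,1]\times[0,b]$ and $[0,a]\times[b,1]$ are
$$D=(1-a)b-A\ge0,\qquad D'=a(1-b)-A\ge0.$$
They satisfy
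$$(A+D)(A+D')=a(1-a)\,b(1-b)\le\tfrac1{16}.\tag{A.1}$$
Hence the *slack* $\sigma=\frac14-A$ is non-negative.

**Step 3: Indices with $\sigma\ge\sigma_0$.** Choose an absolute constant $h>0$, with $1/h$ an integer, such that $w=\frac14-2h$ is positive and
$$\frac{w}{\sqrt{\frac14-\sigma_0+h}}+\sqrt w>1.\tag{A.2}$$
This is possible because the left side has a limit greater than one as $h\to0$.

Let $G_i$ be the set of coordinatewise maximal points of $\Gamma_i\cap(h\mathbb Z)^2$. Group the indices by $G_i$. The number of groups and the sizes of the sets $G_i$ are bounded by absolute constants.

Consider a group with common set $G$, and let $\Gamma^-$ be the union of the rectangles of the points of $G$. Then $\Gamma^-\subseteq\Gamma_i$. Shifting $\Gamma_i$ by $(-h,-h)$ and intersecting with the unit square gives a subset of $\Gamma^-$. Hence $|\Gamma_i|\le|\Gamma^-|+2h$.

Say that $j$ *secures* $(q,y)\in G$ against $i$ if $Q_j(q)\ge Q_i(q)$. Let $Z_{ji}$ be what remains of $\Gamma^-$ after removing the rectangles of all such points. Define $j\to i$ to mean $|Z_{ji}|\le w$. This relation satisfies (ii). By (1), it implies $L_{ji}\le2h+w=\frac14$.

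To verify (i), suppose that $|Z_{ji}|>w$ and $|Z_{ij}|>w$. Each point of $G$ is secured by at least one of the two indices. Each horizontal or vertical section of $\Gamma^-$ lies in the rectangle of a single point of $G$. Therefore no horizontal or vertical line meets both $Z_{ji}$ and $Z_{ij}$.

Rounding $(a_i,b_i)$ down to the grid shows that some $(q^*,y^*)\in G$ has $q^*\ge a_i-h$ and $y^*\ge b_i-h$. Thus the sets $\Gamma^-\cap\{q>q^*\}$ and $\Gamma^-\cap\{y>y^*\}$ each have area at most $\frac14-\sigma_0+h$. By maximality of $(q^*,y^*)$, the first set lies in $\{y\le y^*\}$ and the second in $\{q\le q^*\}$.

These properties do not refer to $i$ or $j$, so we may assume that $j$ secures $(q^*,y^*)$. Then $Z_{ji}$ is the union of
$$Z_1=Z_{ji}\cap\{q>q^*\}\quad\text{and}\quad Z_2=Z_{ji}\cap\{y>y^*\}.$$
The sets $Z_1$, $Z_2$ and $Z_3=Z_{ij}$ have pairwise disjoint projections on both axes. Let these projections have lengths $\alpha_r$ and $\beta_r$. The Cauchy–Schwarz inequality gives
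$$1\ge\sum_{r=1}^3\sqrt{\alpha_r\beta_r}\ge\sum_{r=1}^3\sqrt{|Z_r|}\ge\frac{|Z_1|+|Z_2|}{\sqrt{\frac14-\sigma_0+h}}+\sqrt{|Z_3|}.$$
This contradicts (A.2), so (i) holds.

**Step 4: The shape of a diagram with $\sigma<\sigma_0$.** From (A.1) and $b(1-b)\le\frac14$ we obtain
$$A(D+D')+\tfrac14\big(a-\tfrac12\big)^2\le\tfrac1{16}-A^2\le\tfrac\sigma2.$$
The same holds with $b$ in place of $a$. Since $A\ge\frac16$,
$$D+D'\le3\sigma,\qquad \big|a-\tfrac12\big|,\ \big|b-\tfrac12\big|\le\sqrt{2\sigma}\le\tfrac\gamma2,\qquad|\Gamma|\le\tfrac34+\gamma.\tag{A.3}$$

The point $(1-\gamma,\frac12-\gamma)$ belongs to $\Gamma$. Otherwise $\Gamma$ would miss the box $[1-\gamma,1]\times[\frac12-\gamma,b]$, which would give $D\ge\gamma^2/2>3\sigma$. By symmetry, $(\frac12-\gamma,1-\gamma)\in\Gamma$.

Let $\varphi,\psi,\varphi',\psi'$ be the smallest non-negative numbers for which $\Gamma$ contains the points
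$$(a+\kappa,\,b-\varphi),\qquad(1-\psi,\,\kappa),\qquad(a-\varphi',\,b+\kappa),\qquad(\kappa,\,1-\psi').$$
The strips $[a+\kappa,1]\times(b-\varphi,b]$ and $(1-\psi,1]\times[\kappa,b]$ lie in $[a,1]\times[0,b]$ and miss $\Gamma$. Their lengths $1-a-\kappa$ and $b-\kappa$ exceed $\frac13$, so $\varphi,\psi\le3D$. The same reasoning applies with the axes exchanged. Hence
$$\varphi,\ \psi,\ \varphi',\ \psi'\le9\sigma.\tag{A.4}$$
The two strips overlap in area at most $\varphi\psi$, so
$$D\ge\varphi(1-a-\kappa)+\psi(b-\kappa)-\varphi\psi.$$
Using $(1-a)b-D=A$ and $\kappa(\varphi+\psi)\le\sigma/2$, and again exchanging the axes, we get
$$(1-a-\psi)(b-\varphi)\ge A-\tfrac\sigma2,\qquad(a-\varphi')(1-b-\psi')\ge A-\tfrac\sigma2.\tag{A.5}$$

**Step 5: Groups of indices with $\sigma<\sigma_0$.** Let $\rho\in\{\delta,2\delta,4\delta,\dots\}$ satisfy $\rho\le\sigma+\delta<2\rho$, and note that $\rho<1$. Put two indices in the same group if they have the same $\rho$ and the same integer parts of $4a/\rho$, $4\psi/\rho$ and $4\varphi'/\rho$.

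By (A.3) and (A.4), we have $|a-\frac12|<2\sqrt\rho$ and $\psi,\varphi'<18\rho$. So each $\rho$ has at most $18\cdot72^2\rho^{-1/2}$ groups. Summing the geometric series over $\rho$ gives $O(\delta^{-1/2})$ groups.

**Step 6: The relation on these groups.** Attach to index $i$ the seven quantiles
$$(z_{i0},\dots,z_{i6})=\big(Q_i(a_i),\ Q_i(1-\gamma),\ Q_i(\tfrac12-\gamma),\ Q_i(a_i+\kappa),\ Q_i(1-\psi_i),\ Q_i(\kappa),\ Q_i(a_i-\varphi_i')\big).$$
Define $j\to i$ to mean that both comparisons hold in at least one row of the following table. The last column follows from (1) and the points of $\Gamma_i$ found in Steps 2 and 4.

| Row | Comparisons | Points that $\Gamma_{ji}$ then contains |
|---|---|---|
| 1 | $z_{j1}\ge z_{i1}$, $z_{j2}\ge z_{i2}$ | $(1-\gamma,\frac12-\gamma)$, $(\frac12-\gamma,1-\gamma)$ |
| 2 | $z_{j2}\ge z_{i2}$, $z_{j3}\ge z_{i4}$ | $(\frac12-\gamma,1-\gamma)$, $(a_j+\kappa,\kappa)$ |
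| 3 | $z_{j1}\ge z_{i1}$, $z_{j5}\ge z_{i6}$ | $(1-\gamma,\frac12-\gamma)$, $(\kappa,b_i+\kappa)$ |
| 4 | $z_{j0}\ge z_{i0}$, $z_{j4}\ge z_{i3}$ | $(a_j,b_i)$, $(1-\psi_j,b_i-\varphi_i)$ |
| 5 | $z_{j0}\ge z_{i0}$, $z_{j6}\ge z_{i5}$ | $(a_j,b_i)$, $(a_j-\varphi_j',1-\psi_i')$ |

Condition (ii) is immediate. For (i), assume without loss of generality that $z_{j0}\ge z_{i0}$, and suppose that $j\to i$ fails. Rows 4 and 5 give $z_{i3}>z_{j4}$ and $z_{i5}>z_{j6}$. Row 1 gives $z_{i2}>z_{j2}$ or $z_{i1}>z_{j1}$. Hence $i\to j$ by row 2 or row 3.

It remains to bound the loss. In rows 1–3, the first rectangle has area $(\frac12-\gamma)(1-\gamma)\ge\frac12-\frac32\gamma$. By (A.3), the second rectangle adds at least $\kappa^2$. Therefore
$$L_{ji}\le\tfrac34+\gamma-\big(\tfrac12-\tfrac32\gamma+\kappa^2\big)<\tfrac14.$$

In rows 4 and 5, first replace the index $j$ by $i$ in the two points. By (A.5), the union of their rectangles then has area at least $a_ib_i+A_i-\sigma_i/2$. Restoring $j$ changes only the first coordinates, each by at most $\rho/2$. Every horizontal section of the union thus shrinks by at most $\rho/2$. Therefore
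$$L_{ji}\le A_i+\tfrac{\sigma_i}2+\tfrac\rho2=\tfrac14+\tfrac{\rho-\sigma_i}2\le\tfrac14+\tfrac\delta2.$$

Applying Lemma A.1 to every group of Steps 3 and 5 proves the claim. The lower bound in the theorem is Proposition 1. ∎

### A.3. Proof of the upper bound in Theorem 2

**Lemma A.2.** *Fix a return $Y$ with values in $(0,1]$ and an integer $N\ge1$. Consider all pairs $(X,u)$ with $u\in U^2$, $Y/4\le X\le1$ and $\mathbb E[X/Y]\le2$. They can be partitioned into at most $e^{C_1N}$ groups, where $C_1$ is an absolute constant, so that*
$$\mathbb E[u(X')]\ge\mathbb E[u(X)]-4/N$$
*whenever $(X,u)$ and $(X',u')$ are in the same group.*

*Proof.* Let $x_l=Q_X(l/N)$ and $y_l=Q_Y(l/N)$ for $l=0,\dots,N$. Then $x_l\ge y_l/4>0$. The expectation of a product with given marginals is smallest when the factors are oppositely ordered (Hardy, Littlewood, & Pólya, 1934). Hence
$$\frac1N\sum_{l=1}^N\frac{x_l}{y_{l-1}}\le\int_0^1\frac{Q_X(q)}{Q_Y(q)}\,dq\le\mathbb E[X/Y]\le2.\tag{A.6}$$

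Call $l\ge1$ *regular* if $y_l\le x_l\le y_{l-1}$. Write $s(t)=\lfloor\log_2t\rfloor$, and let $S=\{s(x_l)\mid l\ge1\text{ is not regular}\}$. There are two kinds of irregular index.

- If $x_l<y_l$, then $s(y_l)-s(x_l)\in\{0,1,2\}$.
- If $x_l>y_{l-1}$, then $0\le s(x_l)-s(y_{l-1})\le2x_l/y_{l-1}$. By (A.6), these differences sum to at most $4N$.

Since $Y$ is fixed, there are at most $5^N\binom{5N}N$ possibilities for $S$.

For $s\in S$, divide $[2^s,2^{s+1})$ into
$$n_s=1+\big\lfloor N\big(u(2^s)-u(2^{s-1})\big)\big\rfloor$$
equal intervals. By concavity, $u$ increases by at most $2(u(2^s)-u(2^{s-1}))/n_s\le2/N$ on each of them. Moreover, $\sum_sn_s\le2N$, so the numbers $n_s$ have at most $2^{2N}$ possibilities.

Let $T$ consist of the left endpoints of all these intervals together with $y_1,\dots,y_N$. Then $|T|\le3N$. For $l\ge1$, let $\xi_l$ be the largest element of $T$ that does not exceed $x_l$. The sequence $(\xi_l)$ is non-increasing, so it has at most $\binom{4N}N$ possibilities for a given $T$. In total there are $e^{O(N)}$ possible sequences, and we group the pairs by this sequence.

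For regular $l$ we have $u(x_l)-u(\xi_l)\le u(y_{l-1})-u(y_l)$, and these bounds sum to at most one. For the other $l$, the difference is at most $2/N$. Thus
$$\mathbb E[u(X)]\le\frac1N\Big(1+\sum_{l=1}^Nu(x_l)\Big)\le\frac4N+\frac1N\sum_{l=1}^Nu(\xi_l).$$
Any $X'$ from the same group has $Q_{X'}(l/N)\ge\xi_l$ for all $l\ge1$. So the last term is at most $\mathbb E[u(X')]$. ∎

We also use a standard property of log-optimal portfolios (Bell & Cover, 1988). Suppose that a compact convex set of non-negative returns contains a strictly positive return. Then $\mathbb E[\ln X]$ has a strictly positive maximizer $Y$ on the set. Differentiating at $Y$ towards any member $X$ gives $\mathbb E[X/Y]\le1$.

States in which all feasible returns are zero contribute no utility. Conditioning on the other states can only increase losses, so we may assume that there are no such states. By convexity, some feasible return is then strictly positive. For each $u\in U^2$, fix an optimal feasible return $X_u$.

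We show by induction on $k\ge0$ that $U^2$ can be partitioned into at most $\exp(16C_12^k)$ groups, each with a strictly positive feasible return $Y$ such that
$$\mathbb E[u(Y)]\ge\mathbb E[u(X_u)]-2^{-k}\quad\text{and}\quad\mathbb E[X_u/Y]\le2\tag{A.7}$$
for every $u$ in the group. For $k=0$, take one group and the log-optimal feasible return.

Given a group that satisfies (A.7), put $X_u'=\frac34X_u+\frac14Y$. This return is feasible, and $(X_u',u)$ satisfies the assumptions of Lemma A.2. Concavity gives $\mathbb E[u(X_u')]\ge\mathbb E[u(X_u)]-2^{-k-2}$.

Split the group by Lemma A.2 with $N=2^{k+4}$. For all $u,v$ in the same subgroup,
$$\mathbb E[u(X_v')]\ge\mathbb E[u(X_u)]-2^{-k-1}.$$
By concavity and continuity, this inequality extends to every member of the closed convex hull of the subgroup's returns $X_v'$. In particular, it holds for the log-optimal member $Y'$ of this hull. Also, $\mathbb E[X_u/Y']\le\frac43\mathbb E[X_u'/Y']\le\frac43$. This proves (A.7) for $k+1$, and the number of groups has been multiplied by at most $\exp(16C_12^k)$.

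Finally, take the largest $k\ge0$ with $\exp(16C_12^k)\le K$. The returns $Y$ give a shortlist with opportunity cost at most $2^{-k}\le32C_1/\ln K$. If there is no such $k$, this bound exceeds one and is trivial. ∎

### A.4. Proofs of the lower bound in Theorem 2 and of Corollary 1

We use the classical device of disjoint perturbations with independent signs (Kolmogorov & Tikhomirov, 1959), applied on a logarithmic scale. Let $N=\lfloor8\ln K\rfloor+1$. Returns are stated on $[1,e^N]$ and rescaled at the end.

**The problem.** Fix a smooth function $\chi$ with compact support in $(0,1)$ such that
$$|\chi'|,\ |\chi''|,\ |\chi'''|\le\tfrac16,\qquad\chi'(\tfrac13)=-\chi'(\tfrac23)=\Delta>0.$$
Put $\beta=\Delta/2\le\frac1{12}$. There are $2N+2$ equally likely states. For $z\in[-\beta,\beta]^N$, define a return that takes the values
$$e^{l-2/3}(1+z_l)\quad\text{and}\quad e^{l-1/3}(1-z_l)$$
in the $l$th pair of states, $l=1,\dots,N$, and the values $1$ and $e^N$ in the last two states. All values lie in $[1,e^N]$. Take one asset for each vertex of the cube $[-\beta,\beta]^N$. The long-only portfolios then produce exactly the returns indexed by the cube.

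**The utility functions.** For $\omega\in\{-1,1\}^N$, let
$$f_\omega(t)=t+\sum_{l=1}^N\omega_l\,\chi(t-l+1),\qquad u_\omega(x)=f_\omega(\ln x)\quad(x\ge1).$$
With the derivatives of $f_\omega$ evaluated at $\ln x$,
$$u_\omega'=\frac{f_\omega'}x>0,\qquad u_\omega''=\frac{f_\omega''-f_\omega'}{x^2}<0,\qquad u_\omega'''=\frac{f_\omega'''-3f_\omega''+2f_\omega'}{x^3}>0.$$
Extend $u_\omega$ to $x<1$ by $(x-1)-(x-1)^2/2$, which keeps its derivative positive, decreasing and convex. Since $u_\omega(1)=0$ and $u_\omega(e^N)=N$, the function $u_\omega/N$ belongs to $U^3$ once the returns are rescaled.

**The loss.** Up to an additive constant, the expected value of $u_\omega$ is $\sum_lH_l(z_l)/(2N+2)$, where
$$H_l(t)=u_\omega\big(e^{l-2/3}(1+t)\big)+u_\omega\big(e^{l-1/3}(1-t)\big).$$
The function $H_l$ is concave, with $H_l'(0)=2\Delta\omega_l$ and $|H_l''|\le\frac83(1-\beta)^{-2}\le4$ on $[-\beta,\beta]$. Hence $H_l(t)\le H_l(0)$ whenever $\omega_lt\le0$, while
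$$H_l(\omega_l\beta)\ge H_l(0)+2\Delta\beta-2\beta^2=H_l(0)+\Delta^2/2.$$

Fix any $K$ portfolios and draw $\omega$ uniformly. For each portfolio, the events $\omega_lz_l\le0$ are independent and have probability at least $\frac12$. By the inequality of Hoeffding (1963), fewer than $N/4$ of them occur with probability at most $e^{-N/8}<1/K$. So for some $\omega$, each of the $K$ portfolios has at least $N/4$ such coordinates.

The coordinates can be optimized separately. After normalization, every portfolio on the shortlist therefore loses at least
$$\frac1N\cdot\frac1{2N+2}\cdot\frac N4\cdot\frac{\Delta^2}2=\frac{\Delta^2}{16(N+1)}\ge\frac c{\ln K}.$$
This completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** Add $M$ assets that return 1 in the first $2N$ states and agree with the other assets in the last two. In the first $2N$ states, every original portfolio returns at least $\frac{11}{12}e^{1/3}>\frac54$. Moving weight from a new asset to an original one therefore gives strict dominance. So efficient portfolios hold no new assets, and the lower bound on the opportunity cost still holds.

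A portfolio with total weight at most $e^{-N}/4$ on the original assets returns at most $\frac54$ in the first $2N$ states. It is thus dominated by every efficient portfolio. Under the uniform distribution on the simplex, this total weight has mean $2^N/(2^N+M)$. By Markov's inequality, the dominated share exceeds $1-\zeta$ when $M$ is large. ∎
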